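# The optimal threshold and time of weak alignment in early-stage gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** On linearly separable data, gradient descent approaches the max-margin direction only at logarithmic speed. Bao (2026) showed that an alignment error $\delta$ above a threshold $\bar\delta$ is nevertheless reached in a time independent of the sample size $n$, and asked whether this tolerance can be improved. The time bound in that work is doubly exponential in $1/(\delta-\bar\delta)$. We determine both the optimal threshold and the worst-case time. The threshold $\delta_*\le\bar\delta$ is an explicit function of the margin and the data mean. From an initialization of large norm $\rho$, the logarithm of the time needed for an error $\delta\ge\delta_*$ is of order $\min\{\rho/\sqrt{\delta-\delta_*},\ \rho^2/\log\rho\}$, unless every point is a support vector. In particular, the threshold itself is reached in bounded time. For $\delta<\delta_*$, the worst-case time under the exponential loss jumps to $\Theta(n^{1/(\delta(2-\delta))})$. The $n$-independent upper bound also holds for the logistic loss with any constant stepsize. Its proof uses a late iterate to constrain all earlier gradients, together with both Kullback–Leibler divergences between the gradient weights and the uniform distribution.

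## 1 Introduction

Let $z_i=y_ix_i$, $i\in[n]$, be the signed examples of a linearly separable dataset, and let $\ell$ be the exponential or logistic loss. We study the iteration
$$
w_{t+1}=w_t-\eta\nabla L(w_t),\qquad L(w)=\frac1n\sum_{i=1}^n\ell(\langle w,z_i\rangle),
$$
and its continuous-time limit, the gradient flow. The direction $u_t=w_t/\|w_t\|$ converges to the max-margin direction $u_*$ [2]. This can take very long, because $u_*$ may be decided by a single example whose weight in the risk is $1/n$.

Bao [1] isolated an earlier phenomenon, *weak alignment*. The error $V_t=1-\langle u_t,u_*\rangle$ falls below any $\delta>\bar\delta$ in a time that does not involve $n$. Two questions remain. How small an error can be guaranteed independently of $n$? And how long does it take?

We answer both. Fix the margin and the position of the data mean relative to $u_*$, and suppose that not every point is a support vector. These quantities determine a threshold $\delta_*<\bar\delta$. For the gradient flow with the exponential loss, which is the setting of the main theorem of [1], the worst-case alignment times are as follows.

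| Target error | Bao [1] | This paper (upper and lower bounds) |
|---|---|---|
| $\delta>\delta_*$ | $\exp\exp O\big(\frac1{\delta-\bar\delta}\big)$, if $\delta>\bar\delta$ | $\exp\Theta\big(\min\big\{\frac{\rho}{\sqrt{\delta-\delta_*}},\frac{\rho^2}{\log\rho}\big\}\big)$ |
| $\delta=\delta_*$ | no bound | $\exp\Theta(\rho^2/\log\rho)$ |
| $0<\delta<\delta_*$ | no bound | $\Theta\big(n^{1/(\delta(2-\delta))}\big)$ |

In the first two rows the worst case is also taken over $n$, the initial norm $\rho$ is large, and $\delta\le(1+\delta_*)/2$. In the last row $\rho$ and $\delta$ are fixed. The precise statements are Theorems 8, 10 and 11.

### 1.1 Setup

Assume $\|z_i\|\le1$, and let $Z$ be the matrix with columns $z_i$. The margin is $\gamma=\max_{\|u\|=1}\min_i\langle u,z_i\rangle>0$, attained at $u_*$. We use the standard fact that $\gamma u_*$ is the minimum-norm point of the convex hull of the $z_i$. Write $\pi$ for the uniform distribution on $[n]$, and put
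$$
\bar z=Z\pi,\qquad\bar\gamma=\langle\bar z,u_*\rangle,\qquad\beta=\|\bar z-\bar\gamma u_*\|,\qquad g=\bar\gamma-\gamma.
$$
Thus $g>0$ unless every point has margin exactly $\gamma$. Our threshold is
$$
\delta_*=1-\frac\gamma\mu,\qquad\text{where}\quad \mu=\sqrt{\gamma^2+y_*^2},\quad y_*=\frac{\beta+\sqrt{\beta^2+4\gamma g}}2.\tag{1}
$$

**Assumption 1.** The initialization is any vector with $\|w_0\|\le\rho$, and one of the following holds.

- The loss is $\ell(m)=e^{-m}$ and $\eta L(w_0)\le1$. We then set $B=2+\rho$.
- The loss is $\ell(m)=\log(1+e^{-m})$ and $\eta>0$ is arbitrary. We then set $B=2+\rho+\eta$.

This assumption is in force throughout. Let $r_t=\|w_t\|$ and $W_t=\langle w_t,u_*\rangle$, and set $V_t=1$ if $w_t=0$. The *alignment time* is
$$
T(\delta)=\inf\{t:\ V_k\le\delta\text{ for all }k\ge t\}.
$$
For the flow $\dot w=-\nabla L(w)$, the time bounds are read with $\eta=1$ and $B=2+\rho$. We write $\Delta X_t=X_{t+1}-X_t$, and drop the index $t$ in one-step computations.

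### 1.2 Related work

Soudry et al. [2] proved $V_t=\widetilde O(1/\log^2t)$ with dataset-dependent constants. Ji and Telgarsky [3, 4] made the dependence on $n$ explicit. For the exponential loss with $w_0=0$ and $\eta\le1$, they showed $V_t\le(1+\log n)/(\gamma r_t)$ [3]. They also gave a dataset with one rare support vector that forces a factor $\log n$ [4]. Hirai and Sakabe [5] and Sakabe [6] studied directional convergence for general unbounded convex functions. The rates in [6] involve a divergence that can be of order $\log n$ in our setting.

Shamir [7] obtained $n$-independent bounds on the fraction of margin violations, and used a small group of atypical points to prove tightness. Xiao and Jia [8] described the limiting logistic trajectory on a fixed dataset as $\rho\to\infty$, over distances of order $\rho$. Our bounds are uniform over datasets and follow the trajectory over distances up to $\rho^2/\log\rho$. For large stepsizes, see [9] for the implicit bias and [10, 11, 12] for the length of the oscillatory phase.

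We borrow several tools. The radial viewpoint and the comparison with the data mean come from [1]. The gradient-weighted clock, the descent inequality and the use of entropy duality come from [3, 4]. Lemma 6 is a perceptron argument [13] in the style of [3, 10]. Our hard instance adds a decoy cluster to the rare-support-vector example of [4].

### 1.3 Review of early-stage weak alignment

Define
$$
\kappa_0(V)=\gamma-(1-V)\Big[(1-V)\bar\gamma+\sqrt{(1-\bar\gamma^2)(2V-V^2)}\Big],
$$
and let $\bar\delta$ be its largest zero in $[0,1]$. With its constants displayed, the main theorem of [1] reads as follows.

**Theorem 2 (Bao [1]).** *Consider the flow with the exponential loss, where $\|w_0\|=\rho>\gamma^{-2}\log L(w_0)$ and $V_0\le1$. Let $\bar\delta<\delta'<\delta<V_0$. Then $V_t\le\delta$ after time*
$$
\frac1{L(w_0)\gamma^2}\exp\left\{(\rho\gamma^2+\log2)\left[\exp\left(\frac{2(V_0-\delta)}{\kappa_0(\delta')\gamma^2}\right)-1\right]\right\}.
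$$

An initial escape stage handles $V_0>1$. Since $\kappa_0(\delta')=O(\delta-\bar\delta)$, the bound is doubly exponential in $1/(\delta-\bar\delta)$, and also in $1/\gamma$. The lower bound in [1] matches it only after problem-dependent constants are absorbed, so it does not preclude an improvement in these parameters.

The value $\bar\delta$ is formula (1) with $\beta$ replaced by its upper bound $\sqrt{1-\bar\gamma^2}$. Hence $\delta_*<\bar\delta$ whenever $\|\bar z\|<1$, and in particular whenever the dataset has two distinct points. The difference can be large. If $\beta=0$, then $1-\delta_*=\sqrt{\gamma/\bar\gamma}$. For $\gamma=0.1$ and $\bar\gamma=0.2$ this is about $0.71$, whereas $1-\bar\delta\approx0.10$.

Retaining $\beta$ is a simple refinement of [1]. The main work below is to find the sharp time, to reach the threshold itself, and to show that the threshold is optimal.

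## 2 Structural properties of the dynamics

Let $q=-\ell'$. Both losses satisfy
$$
\ell''(m)\le q(m)\le\ell(m)\le e^{-m},\qquad\ell(m)\le2(1+|m|)q(m),\qquad q(m)\ge\tfrac12e^{-[m]_+}.\tag{2}
$$
For a parameter $w$ with margins $m_i=\langle w,z_i\rangle$, define
$$
G(w)=\sum_i\pi_iq(m_i),\qquad\alpha_i=\frac{\pi_iq(m_i)}{G(w)},\qquad v=Z\alpha,\qquad\chi=\langle v,u_*\rangle-\gamma\ge0.
$$
A subscript $t$ denotes evaluation at $w_t$. Gradient descent becomes
$$
w_{t+1}=w_t+a_tv_t,\qquad a_t=\eta G_t,\qquad\gamma\le\|v_t\|\le1.
$$
We measure progress by the clock $s_t=\sum_{k<t}a_k$. The first lemma collects standard estimates.

**Lemma 3 (Risk and radial bounds).**

*(a) For all $t$, we have $\gamma s_t-\rho\le W_t\le r_t\le\rho+s_t$ and $\eta t\le2e^\rho(e^{s_t}-1)$.*

*(b) If $\eta L_k\le1$, then for all $t\ge k$ we have $a_t\le\eta L_t\le\eta L_k$ and*
$$
L_{t+1}\le L_t-G_ta_t\|v_t\|^2\big(1-\tfrac34a_t\big).
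$$
*Moreover, $\sum_{t\ge k}a_t^2\|v_t\|^2\le4$.*

*(c) For all $t$, we have $a_t\le B$. Also $\eta\le e^B$.*

*Proof.* The first chain in (a) follows from $\langle v_t,u_*\rangle\ge\gamma$ and $\|v_t\|\le1$. By (2), $G_t\ge e^{-r_t}/2$. Hence $e^{s_{t+1}}-e^{s_t}\ge a_te^{s_t}\ge\eta e^{-\rho}/2$, and summing completes (a).

By (2), $\ell''(m+x)\le q(m+x)\le q(m)e^{|x|}$. For $|x|\le1$ this gives
$$
\ell(m+x)\le\ell(m)-q(m)x+q(m)\big(e^{|x|}-1-|x|\big)\le\ell(m)-q(m)x+\tfrac34q(m)x^2.
$$
If $\eta L_t\le1$, then $a_t\le1$. Averaging with $x=a_t\langle v_t,z_i\rangle$ yields the descent inequality, which implies $a_t^2\|v_t\|^2\le4\eta(L_t-L_{t+1})$. Induction and telescoping prove (b).

For the logistic loss, $a_t\le\eta\le B$. For the exponential loss, $a_t\le1$ by (b), and $\eta\le1/L_0\le e^\rho$. This proves (c). ∎

In particular $s_t\to\infty$, and clock bounds convert into time bounds:
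$$
\text{if }V_t>\delta\text{ implies }s_t\le S,\text{ then }\ \eta T(\delta)\le2e^{\rho+S}+\eta\le e^{2B+S}.\tag{3}
$$

The analysis in [1] uses the inequality $\langle w,v\rangle\le\langle w,\bar z\rangle$. We need to know how much this inequality loses. Put $K=\mathrm{KL}(\alpha\|\pi)$ and $\widetilde K=\mathrm{KL}(\pi\|\alpha)$.

**Lemma 4 (Entropy bounds).** *For every $w$, the following hold.*

*(a) $\langle w,v\rangle\le\langle w,\bar z\rangle-K-\widetilde K$ and $\langle w,v\rangle\le\log(1/G(w))$.*

*(b) $\widetilde K+\Lambda\chi\ge g\log(1+\Lambda)$ for every $\Lambda\ge0$.*

*(c) $\langle w',v\rangle\ge\log(1/G(w'))-K-L(w')/G(w)$ for every $w'$.*

*Proof.* Write $m=\log(1/q(m))-\phi(m)$, where $\phi=0$ for the exponential loss and $\phi=\ell$ for the logistic loss. Since $q(m_i)=G\alpha_i/\pi_i$,
$$
\langle w,\bar z-v\rangle=\sum_i(\pi_i-\alpha_i)m_i=K+\widetilde K+\frac{\mathrm{Cov}_\pi(q(m_i),\phi(m_i))}G.
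$$
The covariance is nonnegative because $q$ and $\phi$ are both nonincreasing. Also, $\sum_i\alpha_im_i\le\sum_i\alpha_i\log(1/q(m_i))=\log(1/G)-K$. This proves (a).

Let $\chi_i=\langle z_i,u_*\rangle-\gamma\in[0,1]$. Jensen's inequality gives
$$
\sum_i\pi_i\log(1+\Lambda\chi_i)-\widetilde K=\sum_i\pi_i\log\frac{\alpha_i(1+\Lambda\chi_i)}{\pi_i}\le\log(1+\Lambda\chi)\le\Lambda\chi.
$$
By concavity, $\log(1+\Lambda\chi_i)\ge\chi_i\log(1+\Lambda)$. As $\sum_i\pi_i\chi_i=g$, part (b) follows.

Let $m_i'=\langle w',z_i\rangle$. Jensen's inequality gives $\sum_i\alpha_i\log(\pi_iq(m_i')/\alpha_i)\le\log G(w')$. Therefore
$$
\langle w',v\rangle\ge\log(1/G(w'))-K-\sum_i\alpha_i\phi(m_i').
$$
The last sum vanishes for the exponential loss. For the logistic loss it is at most $L(w')/G(w)$, because $\alpha_i\le\pi_i/G(w)$. ∎

## 3 Main result

We track the excess radius
$$
Y=r-\frac\mu\gamma W,\qquad\text{which satisfies}\qquad V-\delta_*=\frac{\gamma}{\mu}\cdot\frac Yr\quad(w\neq0).\tag{4}
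$$
Write $\bar z=\bar\gamma u_*+\beta h$ with a unit vector $h\perp u_*$. If $\beta=0$, choose any such $h$, adding a zero coordinate to the data if necessary. Set
$$
u_\dagger=\frac{\gamma u_*+y_*h}\mu,\qquad\lambda=1-\frac\beta{y_*},
$$
with $\lambda=0$ if $y_*=0$. The unit vector $u_\dagger$ has alignment error exactly $\delta_*$. For any unit vector $f$, define
$$
J_f=(1-\lambda)\big(r-\langle w,f\rangle\big)+\lambda Y=\frac{1-\lambda}2\,r\|u-f\|^2+\lambda Y.
$$
Finally, let $D=\mu r-\langle w,v\rangle$. Thus $D/r$ is the amount by which the radial speed falls short of $\mu$.

**Lemma 5 (Geometric lemma).** *We have $\gamma\le\mu\le1$ and $\gamma g\le\lambda\le1$. Whenever $r>0$,*
$$
D\ge\mu J_{u_\dagger}+K+\widetilde K,\tag{5}
$$
$$
\Delta r\le a\mu-\frac ar\Big(D-\frac a2\|v\|^2\Big),\tag{6}
$$
$$
\Delta Y\le-\frac ar\Big(D+r\chi-\frac a2\|v\|^2\Big)\le-\frac ar\Big(\mu\lambda Y+g\log(1+r)-\frac a2\|v\|^2\Big).\tag{7}
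$$

*Proof.* By (1), $y_*^2=\beta y_*+\gamma g$. Hence $\langle u_\dagger,\bar z\rangle=\mu$, so $\mu\le1$. It also follows that $\lambda y_*^2=\gamma g$, so $\lambda\ge\gamma g$. The bounds $\mu\ge\gamma$ and $\lambda\le1$ are immediate. Comparing components along $u_*$ and $h$ gives
$$
\bar z=\mu\Big[(1-\lambda)u_\dagger+\lambda\frac\mu\gamma u_*\Big],\qquad\text{and so}\qquad\langle w,\bar z\rangle=\mu(r-J_{u_\dagger}).
$$
Lemma 4(a) now yields (5).

For (6), use $\Delta r\le\Delta(r^2)/(2r)$ and $\Delta(r^2)=2a\langle w,v\rangle+a^2\|v\|^2$. Subtracting $(\mu/\gamma)\Delta W=a\mu(1+\chi/\gamma)\ge a\mu+a\chi$ gives the first inequality in (7). The second follows from (5), from $J_{u_\dagger}\ge\lambda Y$, and from Lemma 4(b) with $\Lambda=r$. ∎

The second-order terms in (6) and (7) are harmless once $a_t$ is small. This happens early, even for a large stepsize.

**Lemma 6 (Escape from large steps).** *Let $a_*\in(0,1]$ and $\tau=B+\log(1/a_*)$. If $s_t>12\tau/\gamma^3$, then $a_t\le\eta L_t\le a_*$.*

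*Proof.* Suppose $\eta L_t>a_*$. By Lemma 3(b), $\eta L_k>a_*$ for every $k\le t$. Hence $L(\tau u_*/\gamma)\le e^{-\tau}\le a_*/\eta<L_k$. Convexity of $L$ then gives $\langle v_k,w_k\rangle\le\langle v_k,\tau u_*/\gamma\rangle\le\tau/\gamma$. Since $a_k\le B\le\tau$, we get $r_{k+1}^2\le r_k^2+3\tau a_k/\gamma$. Therefore
$$
\gamma s_t-\rho\le r_t\le\rho+\sqrt{3\tau s_t/\gamma}.
$$
It follows that $s_t\le\max\{4\rho/\gamma,\,12\tau/\gamma^3\}=12\tau/\gamma^3$. ∎

The next lemma is the central estimate. The linear term in (7) contracts $Y$ only at the rate $s^{-\lambda}$, and $\lambda$ can be small. To obtain the rate $1/s$, we use the future of the trajectory. If the error exceeds $\delta_*$ for a long time, then some late iterate has radial speed almost $\mu$. Its direction acts as a separator of margin almost $\mu$ for all much earlier update directions $v_t$, at an entropy cost $K_t/r_t$. The term $K$ in (5) pays this cost, and the term $\widetilde K$ supplies an additional logarithmic drift.

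**Lemma 7 (Decay of the excess error).** *Let $g>0$. There is a constant $C$, bounded by a polynomial in $1/\gamma$ and $1/g$, such that every $t\geq1$ with $V_t>\delta_*$ satisfies*
$$
s_t^2\,(V_t-\delta_*)+s_t\log s_t\le CB^2.
$$

*Proof.* Throughout, $C$ and $C_1$ denote constants polynomially bounded in $1/\gamma$ and $1/g$. Let $t_1$ be the first time with $s_t\ge C_1B$. By Lemmas 3, 5 and 6, we can choose $C_1$ so that for all $t\ge t_1$,
$$
a_t\le\frac{\gamma g}8,\qquad\frac{\gamma s_t}2\le W_t\le r_t\le2s_t,\qquad\lambda r_t\ge\sqrt{s_t}\ge3.\tag{8}
$$
By Lemma 3(c), $s_{t_1}\le(C_1+1)B$.

Fix $t_*$ with $V_{t_*}>\delta_*$, and put $S=s_{t_*}$ and $\kappa=10^{-4}\gamma^4g$. If $\kappa S<2s_{t_1}$, then $S\le CB$ and the claim is immediate. So assume $\kappa S\ge2s_{t_1}$.

For $t\ge t_1$, (7) and (8) give $Y_{t+1}\le(1-a_t\mu\lambda/r_t)Y_t$, where the factor lies in $(0,1)$. Since $Y_{t_*}>0$, the sequence $Y_t$ is positive and decreasing on $[t_1,t_*]$. On this interval, for every unit vector $f$,
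$$
0<Y\le r,\qquad\lambda Y\le J_f\le2r,\qquad D\ge0.
$$
Let $t_2$ be the first time with $s_t\ge\kappa S$, and define
$$
S_2=s_{t_2}\in[\kappa S,2\kappa S],\qquad\omega=\frac{Y_{t_2}+1}S\le5\kappa.
$$

*Step 1: a late iterate with a small deficit.* The times $t<t_*$ with $s_t\ge S/2$ are all at least $t_2$, and their weights $a_t$ sum to at least $S/2-1\ge S/4$. Summing the first inequality of (7) over these times gives
$$
\sum_t a_t\,\frac{D_t-1/2}{r_t}\le Y_{t_2}.
$$
Each of them has $r_t\ge\gamma S/4$. Hence one of them, say $t_3$, satisfies
$$
\frac{D_{t_3}}{r_{t_3}}\le\frac{4Y_{t_2}}S+\frac2{\gamma S}\le\frac{4\omega}\gamma.
$$
Write $w'=w_{t_3}=r'u'$, so that $\gamma S/4\le r'\le2S$. By (5) and $Y_{t_3}>0$,
$$
(1-\lambda)\|u'-u_\dagger\|^2\le8\omega/\gamma^2.\tag{9}
$$
By Lemma 4(a) and $4\omega/\gamma\le\gamma/2$,
$$
\log\frac1{G(w')}\ge\Big(\mu-\frac{4\omega}\gamma\Big)r'\ge\frac{\gamma^2S}8.\tag{10}
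$$

*Step 2: the late iterate constrains earlier updates.* Let $t\in[t_1,t_2]$. Then $r_t\le4\kappa S\le\gamma^2S/16\le r'$. By (2) and (10),
$$
\frac{L(w')}{G_t}\le2(1+2S)e^{-\gamma^2S/8}\cdot2e^{\gamma^2S/16}\le1,
$$
where the last step uses $S\ge1/\kappa\ge10^4\gamma^{-4}$. Divide Lemma 4(c) by $r'$, and use (10) and $1/r'\le4\omega/\gamma$. This gives
$$
\langle u',v_t\rangle\ge\mu-\frac{8\omega}\gamma-\frac{K_t}{r_t}.\tag{11}
$$

*Step 3: an energy inequality.* On $[t_1,t_2]$, put
$$
J=J_{u'}=r-(1-\lambda)\langle w,u'\rangle-\lambda\frac\mu\gamma W,\qquad E=rJ.
$$
We apply (6) and (11), and then (5) and Lemma 4(b) with $\Lambda=\lambda r$:
$$
\begin{aligned}
r\,\Delta J&\le a\Big[-D+K-\lambda r\chi+\frac{8\omega r}\gamma+\frac a2\Big]\\
&\le a\Big[-\mu J_{u_\dagger}-g\log(1+\lambda r)+\frac{8\omega r}\gamma+\frac a2\Big].
\end{aligned}\tag{12}
$$
Next we compare $J_{u_\dagger}$ with $J$. We have $\langle u',u_\dagger-u'\rangle\le0$, and $Y>0$ gives $(1-\lambda)r^2\|u-u'\|^2\le2E$. Together with (9), these imply
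$$
J-J_{u_\dagger}=(1-\lambda)r\langle u,u_\dagger-u'\rangle\le(1-\lambda)r\|u-u'\|\,\|u_\dagger-u'\|\le\frac4\gamma\sqrt{\omega E}.\tag{13}
$$
Now expand $\Delta E=r\Delta J+J\Delta r+\Delta r\,\Delta J$. By (6), $D\ge0$ and $0\le J\le2r$, we have $J\Delta r\le a\mu J+a^2$. Also $|\Delta r|\le a$ and $|\Delta J|\le2a/\gamma$.

By (8), the second-order terms total at most $a^2(3/2+2/\gamma)\le ag/2$, and
$$
\log(1+\lambda r)-\tfrac12\ge\tfrac12\log s-\tfrac12\ge\tfrac14\log s.
$$
Combining these with (12), (13) and $r\le2S_2$, we obtain
$$
\Delta E\le a\Big[\frac4\gamma\sqrt{\omega E}+\frac{16\omega S_2}\gamma-\frac g4\log s\Big]\qquad(t_1\le t<t_2).\tag{14}
$$

*Step 4: closing the estimate.* Let $E_{\max}$ be the maximum of $E_t$ on $[t_1,t_2]$. Sum (14), and use $4S_2\sqrt{\omega E_{\max}}/\gamma\le E_{\max}/2+8\omega S_2^2/\gamma^2$. For every $t\in[t_1,t_2]$,
$$
E_t+\frac g4\sum_{k=t_1}^{t-1}a_k\log s_k\le\frac{E_{\max}}2+X,\qquad X:=E_{t_1}+\frac{24\omega S_2^2}{\gamma^2}.
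$$
Maximizing over $t$ gives $E_{\max}\le2X$, so the right-hand side is at most $2X$. Note that $E_{t_1}\le8s_{t_1}^2\le CB^2$.

Take $t=t_2$. Then $E_{t_2}\ge\lambda r_{t_2}Y_{t_2}\ge\gamma^2gS_2Y_{t_2}/2$. The indices with $s_k\ge S_2/2$ contribute at least $(S_2/4)\log(S_2/2)\ge S_2\log S_2/8$ to the sum. Put $\Phi=S_2(Y_{t_2}+\log S_2)$. Since $\omega S_2^2\le2\kappa\Phi$, we conclude that
$$
\frac{\gamma^2g}{32}\,\Phi\le CB^2+\frac{96\kappa}{\gamma^2}\,\Phi.
$$
Our choice of $\kappa$ gives $96\kappa/\gamma^2\le\gamma^2g/64$, so $\Phi\le CB^2$.

Since $S\le S_2/\kappa$ and $Y_{t_*}\le Y_{t_2}$, it follows that $S(Y_{t_*}+\log S)\le CB^2$. Finally, (4) and (8) give $V_{t_*}-\delta_*\le2Y_{t_*}/(\gamma S)$. ∎

We can now state the main result.

> **Theorem 8 (Weak alignment up to the threshold).** *Consider gradient descent under Assumption 1, or the gradient flow with either loss.*
>
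> *(a) If $g>0$, then for every $\delta\in[\delta_*,1]$,*
> $$
> T(\delta)\le\frac1\eta\exp\left(C\min\left\{\frac B{\sqrt{\delta-\delta_*}},\ \frac{B^2}{\log B}\right\}\right).
> $$
> *The constant $C$ depends only on $\gamma$ and $g$, and is bounded by a polynomial in $1/\gamma$ and $1/g$.*
>
> *(b) For any $g\ge0$ and every $\delta\in(\delta_*,1]$,*
> $$
> T(\delta)\le\frac1\eta\exp\left(\frac{34B}{\gamma^4(\delta-\delta_*)}\right).
> $$

Both bounds are independent of $n$ and of the dimension. Compared with Theorem 2, they allow a smaller error and remove one exponential. Part (a) also stays bounded as $\delta$ decreases to the threshold. Part (b) covers the remaining case, in which every point is a support vector.

### 3.1 Proof of Theorem 8

Put $\varepsilon=\delta-\delta_*\le1$.

For (a), let $M=\min\{B/\sqrt\varepsilon,\,B^2/\log B\}$, and note that $M\ge B$. Suppose $V_t>\delta$ and $s_t>B$. Lemma 7 gives $s_t^2\varepsilon\le CB^2$ and $s_t\log B\le CB^2$. Thus $V_t>\delta$ always implies $s_t\le CM$, and (3) proves the claim.

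For (b), let $t_1$ be the first time with $s_t\ge13B/\gamma^3$. By Lemmas 3 and 6,
$$
r_{t_1}\le15B/\gamma^3,\qquad\text{and}\qquad\eta L_t\le1,\quad W_t\ge\gamma s_t/2\ge1\quad(t\ge t_1).\tag{15}
$$
For $t\ge t_1$, (7) gives $[Y_{t+1}]_+\le[Y_t]_++a_t^2\|v_t\|^2/2$. Lemma 3(b) then yields $Y_t\le r_{t_1}+2\le16B/\gamma^3$. By (4), $V_t-\delta_*\le32B/(\gamma^4s_t)$. Hence $V_t>\delta$ implies $s_t\le32B/(\gamma^4\varepsilon)$, an inequality that also holds for $t<t_1$. Now apply (3).

For the flow, let $\eta\to0$. The iterate with index $\lceil t/\eta\rceil$ converges to $w(t)$, and the bounds on $\eta T(\delta)$ are uniform in small $\eta$. So the closed condition $W\ge(1-\delta)r$ holds at all times beyond the bound. At those times $w(t)\ne0$, because $W$ is nonnegative there and strictly increasing. ∎

**Remark 9 (Small initialization).** For the flow, (7) has no second-order term, so $[Y]_+$ is nonincreasing from time zero. By (4), $V_t\le\delta_*+2\rho/r_t$. With Lemma 3(a) this gives, for $\delta\in(\delta_*,1]$,
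$$
T(\delta)\le2e^\rho\Big(e^{3\rho/(\gamma(\delta-\delta_*))}-1\Big).
$$
This bound is linear in $\rho$ for small $\rho$. From $w_0=0$, the error is at most $\delta_*$ at every positive time.

### 3.2 Lower bound

Call a triple $(\gamma,\bar\gamma,\beta)$ *admissible* if $0<\gamma<\bar\gamma$, $\beta\ge0$ and $\bar\gamma^2+\beta^2<1$. Every dataset with $g>0$ has an admissible triple. Put
$$
\nu(\delta)=\frac1{\delta(2-\delta)}.
$$

> **Theorem 10 (Optimality of the time and the threshold).** *Fix an admissible triple and either loss. Consider gradient descent with $\eta\le1$, or the flow.*
>
> *(a) There are $c,\rho_0>0$, depending only on the triple, with the following property. Let $\rho\ge\rho_0$ and $\delta\in[\delta_*,(1+\delta_*)/2]$. For all large $n$, there are an $n$-point dataset in $\mathbb R^3$ with this triple and an initialization of norm $\rho$ such that*
> $$
> V_t>\delta\quad\text{for all}\quad t\le\frac1\eta\exp\left(c\min\left\{\frac\rho{\sqrt{\delta-\delta_*}},\ \frac{\rho^2}{\log\rho}\right\}\right).
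> $$
>
> *(b) Let $0<\delta<\delta_*$. There is $c>0$, depending only on the triple and $\delta$, with the following property. For all large $n$ and every $\rho\ge0$, there are such a dataset and initialization with*
> $$
> T(\delta)\ge c\,n^{\nu(\delta)}/\eta.
> $$
> *If $\rho$ exceeds a constant independent of $n$, one can instead arrange that $V_t>\delta$ for every $t\le(n-1)/(2\eta)$.*

Part (a) matches Theorem 8(a), including the factor $\log\rho$. Part (b) shows that, for every admissible triple, no error below $\delta_*$ can be guaranteed in a time independent of $n$.

The dataset contains a decoy cluster of support vectors, which the trajectory follows, and a single further point that determines $u_*$. The proof is in Appendix A.

## 4 Alignment beyond the threshold

We now show that the exponent in Theorem 10(b) is exact for the exponential loss. The argument follows [3], with the triangle inequality for $\|w_t-w_0\|$ replaced by Cauchy–Schwarz.

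> **Theorem 11.** *Use the exponential loss and put $\psi_t=\log(1/L_t)$. Then $\psi_t\ge\log(\gamma^2\eta t/4)$. Let $p$ be any distribution on $[n]$, and let $H=\mathrm{KL}(p\|\pi)$. If $\psi_t>H+\rho$, then*
> $$
> \langle u_t,u_*\rangle\langle u_t,Zp\rangle\ge\gamma-\|Zp\|\,\frac{H+6\rho+3}{\psi_t}.\tag{16}
> $$
> *In particular, for every $\delta\in(0,1)$,*
> $$
> T(\delta)\le\left\lceil\frac4{\gamma^2\eta}\big(e^{6\rho+3}n\big)^{\nu(\delta)}\right\rceil.
> $$
> *The same statements hold for the flow.*

*Proof.* Here $G=L$. Lemma 3(b) gives $L_{t+1}\le L_t(1-\gamma^2\eta L_t/4)$, so $1/L_{t+1}\ge1/L_t+\gamma^2\eta/4$. This proves the first claim.

The same lemma gives $\Delta\psi_k\ge a_k\|v_k\|^2-\frac34a_k^2\|v_k\|^2$. Since $\psi_0\ge-\rho$, the displacement $\xi=w_t-w_0$ satisfies
$$
\|\xi\|^2\le s_t\sum_{k<t}a_k\|v_k\|^2\le s_t(\psi_t+\rho+3),\qquad\langle\xi,u_*\rangle\ge\gamma s_t.
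$$
Jensen's inequality gives $\langle w_t,Zp\rangle\ge\psi_t-H$, and so $\langle\xi,Zp\rangle\ge\psi_t-H-\rho>0$. Therefore
$$
\frac{\langle\xi,u_*\rangle\langle\xi,Zp\rangle}{\|\xi\|^2}\ge\gamma\,\frac{\psi_t-H-\rho}{\psi_t+\rho+3}\ge\gamma\Big(1-\frac{H+2\rho+3}{\psi_t}\Big).
$$
Since $r_t\ge\psi_t$, we have $\|u_t-\xi/\|\xi\|\|\le2\rho/r_t\le2\rho/\psi_t$. Replacing $\xi/\|\xi\|$ by $u_t$ thus changes the left-hand side by at most $4\rho\|Zp\|/\psi_t$. As $\|Zp\|\ge\gamma$, this proves (16).

Now choose $p$ with $Zp=\gamma u_*$, and note that $H\le\log n$. If $\psi_t\ge\nu(\delta)(\log n+6\rho+3)$, then $\gamma W_t\ge\psi_t-H>0$, and (16) gives $V_t(2-V_t)\le\delta(2-\delta)$. Hence $V_t\le\delta$. The flow follows by letting $\eta\to0$. ∎

For comparison, the bound from [3] quoted in Section 1.2, combined with $\gamma r_t\ge\psi_t-\log n$, gives the exponent $1+1/\delta$.

Inequality (16) also shows how extra structure in the data lowers the threshold. Suppose that a fraction $\varphi$ of the points has its mean within distance $\varepsilon\gamma$ of $\gamma u_*$, where $\varepsilon\le1$. Taking $p$ uniform on these points gives, once $\psi_t>\log(1/\varphi)+\rho$,
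$$
\langle u_t,u_*\rangle^2\ge1-\varepsilon-\frac{2(\log(1/\varphi)+6\rho+3)}{\psi_t}.
$$
This bound again does not involve $n$.

### 4.1 Case of logistic loss

For the logistic loss, the time beyond the threshold is also polynomial in $n$. Our upper exponent is within a factor of two of the lower one.

**Proposition 12.** *For the logistic loss, any $\eta>0$ and any $\delta\in(0,1)$, we have $\eta T(\delta)\le e^{CB}n^{2\nu(\delta)-1}$, where $C$ depends only on $\gamma$ and $\delta$.*

*Proof.* Take $t\ge t_1$ as in (15). Since $\gamma u_*$ lies in the convex hull of the data, $\min_i\langle w_t,z_i\rangle\le\gamma W_t$. Thus $G_t\ge e^{-\gamma W_t}/(2n)$, and Lemma 4(a) gives $\langle w_t,v_t\rangle\le\gamma W_t+\log(2n)$. Using $\Delta W\ge\gamma a$ and $a\le1$, we get
$$
\Delta(r^2-W^2)\le2a\log(2n)+a^2\le\frac{2\log n+3}\gamma\,\Delta W,\qquad\Delta\big(e^{\gamma W}\big)\ge\frac{\gamma^2\eta}{2n}.
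$$
Let $\cos\theta=1-\delta$. The first inequality gives $r_t^2-W_t^2\le r_{t_1}^2+(2\log n+3)W_t/\gamma$. Hence $V_t\le\delta$ whenever
$$
\gamma W_t\ge(2\log n+3)\cot^2\theta+r_{t_1}\cot\theta.
$$
By the second inequality, this holds once $\eta(t-t_1)\ge e^{CB}n^{1+2\cot^2\theta}$. Finally, $1+2\cot^2\theta=2\nu(\delta)-1$, and $\eta(t_1+1)\le e^{CB}$ by Lemma 3. ∎

## 5 Discussion and open questions

**Error tolerance.** Theorems 8 and 10 settle the tolerance question of [1] for guarantees based on an admissible triple $(\gamma,\bar\gamma,\beta)$. An $n$-independent alignment time exists if and only if $\delta\ge\delta_*$. Moreover, $\delta_*\to\bar\delta$ as $\beta\to\sqrt{1-\bar\gamma^2}$. Bao's threshold is therefore the best one that uses only $\gamma<\bar\gamma<1$. These are worst-case statements, and a particular dataset may align much better.

**Remaining gaps.** We have not optimized the dependence of the constants on $\gamma$ and $g$. For the logistic loss, the exponent beyond the threshold lies between $\nu(\delta)$ and $2\nu(\delta)-1$, and we do not determine it. Finally, Theorem 8 holds for every logistic stepsize, but our lower bounds assume $\eta\le1$. The sharp dependence on a large stepsize remains open.

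## References

[1] H. Bao. Non-asymptotic implicit bias of logistic regression at early-stage gradient descent dynamics. arXiv:2608.04382, 2026.

[2] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

[3] Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

[4] Z. Ji and M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. *ALT*, 2021.

[5] H. Hirai and K. Sakabe. Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. arXiv:2404.09746, 2024.

[6] K. Sakabe. Nesterov's accelerated gradient for unbounded convex functions finds the minimum-norm point in the dual space. arXiv:2602.08618, 2026.

[7] O. Shamir. Gradient methods never overfit on separable data. *JMLR*, 2021.

[8] J. Xiao and H. Jia. Ideal paths for approximating logistic gradient descent trajectories at large initialization. arXiv:2610.04142, 2026.

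[9] J. Wu, V. Braverman, and J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*, 2023.

[10] J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

[11] M. Crawshaw and M. Liu. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. *COLT*, 2026.

[12] X. Gong and A. Li. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675, 2026.

[13] A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

## Appendix A. Lower bound proof

We prove Theorem 10 for gradient descent. For the flow, replace increments by derivatives and sums by integrals.

### A.1 The dataset

Let $\bar z=(\bar\gamma,\beta,0)$, $\zeta=(1-\|\bar z\|)/4$, $n\ge2/\zeta$ and $k=\lceil\zeta n\rceil$. For a parameter $y\in(0,y_*]$, take

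- one copy of $\gamma e_1$;
- $k$ copies of the decoy $x=(\gamma,y,0)$;
- $n-k-1$ copies of $b=(n\bar z-kx-\gamma e_1)/(n-k-1)$.

The mean is $\bar z$. As in Lemma 5, $\|x\|\le\mu\le1$. Since $(k+1)/n\le2\zeta$, we also have $\|b\|\le(\|\bar z\|+2\zeta)/(1-2\zeta)=1$. The identity $(n-k-1)(b-x)=n(\bar z-x)+ye_2$ gives
$$
b_1-\gamma\ge g,\qquad\langle x,b-x\rangle\ge\sigma:=\gamma g+\beta y-y^2\ge0,\tag{17}
$$
with $\sigma>0$ when $y<y_*$.

Every first coordinate is at least $\gamma$, and $\gamma e_1$ is a data point. Hence $u_*=e_1$, the margin is $\gamma$, and the dataset has the prescribed triple.

### A.2 The trajectory

Start from $w_0=\rho e_3$. Then $L(w_0)\le1$, so Assumption 1 holds. Collecting the updates by type of point, write
$$
w_t=\rho e_3+A_tx+P_tb+Q_t\gamma e_1,
$$
where the three coefficients increase from zero and sum to $s_t$.

By (17), the data points have nonnegative pairwise inner products. All margins are therefore nonnegative, so $e^{-m}/2\le q(m)\le e^{-m}$ along the trajectory. Each coefficient increases by at most one per step. Also by (17),
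$$
\langle w,b-x\rangle\ge\sigma A+g^2P,\qquad\langle w,x-\gamma e_1\rangle\le y^2A+P,\qquad\langle w,x\rangle\ge\|x\|^2A.
$$
Comparing the gradient weights of the three types of point gives
$$
\Delta P\le\frac2\zeta e^{-\sigma A-g^2P}\Delta A,\qquad\Delta Q\le\frac2{\zeta n}e^{y^2A+P}\Delta A,\qquad\Delta A\le\eta e^{-\|x\|^2A}.
$$
Since $e^\tau-1\le2\tau$ on $[0,1]$, the first and third inequalities imply $\Delta(e^{g^2P})\le4\Delta A/\zeta$ and $\Delta(e^{\|x\|^2A})\le2\eta$. Hence
$$
P_t\le g^{-2}\log(1+4A_t/\zeta),\qquad e^{\|x\|^2A_t}\le1+2\eta t.\tag{18}
$$
Summing the first two inequalities and comparing with integrals in $A$ gives
$$
P_t\le\frac2\zeta\Big(1+\frac1\sigma\Big)\quad\text{if }\sigma>0,\qquad Q_t\le\frac2{\zeta ny^2}e^{y^2A_t+P_t}.\tag{19}
$$
Since $s_t\to\infty$, these bounds also show that $A_t\to\infty$.

### A.3 Proof of part (a)

Here constants depend only on the triple. Take $y=y_*$, so that $\|x\|=\mu$. Put
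$$
\varepsilon=\delta-\delta_*,\qquad M=c_0\min\{\rho/\sqrt\varepsilon,\ \rho^2/\log\rho\},
$$
where $c_0\le1$ is a small constant. For $\rho\ge\rho_0$ we have $2\le c_0\rho\le M\le\rho^2$. By (18) and (19), we can take $n$ so large that $Q_t\le1$ whenever $A_t\le M$.

At such times, $w_t=\rho e_3+A_tx+\xi_t$ with $\xi_t\perp e_3$ and $\|\xi_t\|\le C\log M$. Thus
$$
r_t^2\ge\rho^2+\mu^2A_t^2-2A_t\|\xi_t\|,\qquad0\le W_t\le\gamma A_t+\|\xi_t\|\le CM.
$$
Since $M\log M\le2c_0\rho^2$ and $\varepsilon M^2\le c_0^2\rho^2$, a small enough $c_0$ gives
$$
r_t^2-\frac{\mu^2}{\gamma^2}\Big(1+\frac{6\varepsilon}\gamma\Big)W_t^2\ge\rho^2-CM\log M-C\varepsilon M^2>0.
$$
The restriction on $\delta$ gives $1-\delta\ge\max\{\varepsilon,\gamma/2\}$. Therefore
$$
\frac1{(1-\delta)^2}=\frac{\mu^2}{\gamma^2}\Big(1+\frac\varepsilon{1-\delta}\Big)^2\le\frac{\mu^2}{\gamma^2}\Big(1+\frac{6\varepsilon}\gamma\Big).
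$$
It follows that $W_t<(1-\delta)r_t$, that is, $V_t>\delta$, whenever $A_t\le M$. By (18), this covers every $t\le(e^{\gamma^2M}-1)/(2\eta)$. For large $\rho_0$, that quantity is at least $e^{\gamma^2M/2}/\eta$. ∎

### A.4 Proof of part (b)

Here constants depend only on the triple and $\delta$. Let $\cos\theta=1-\delta$, and put
$$
y_0=\gamma\tan\theta\in(0,y_*),\qquad y_1=\frac{y_0+y_*}2.
$$
For $y\in[y_0,y_1]$, the quantity $\sigma$ is bounded below by a positive constant. Put $M=y^{-2}\log n$. By (19), there is a constant $C_2$, uniform in $y\in[y_0,y_1]$, such that $P_t+Q_t\le C_2$ whenever $A_t\le M+1$. At these times,
$$
\langle w_t,e_2\rangle-W_t\tan\theta\ge(y-y_0)A_t-C_3,\qquad C_3:=C_2(1+\tan\theta).\tag{20}
$$
If the right-hand side is positive, then $V_t>\delta$.

Choose $y=y_0+2C_3/\log n$, which lies in $[y_0,y_1]$ for large $n$. Let $t$ be the first time with $A_t\ge M$. Then $\log n\le A_t\le M+1$, so (20) gives $V_t>\delta$. By (18),
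$$
1+2\eta t\ge n^{1+\gamma^2/y^2}\ge c\,n^{1+\gamma^2/y_0^2}=c\,n^{\nu(\delta)}.
$$
Here we used $y-y_0=O(1/\log n)$ and $1+\cot^2\theta=\nu(\delta)$. This proves the bound on $T(\delta)$.

For the last assertion, choose $y=y_1$ and put $A_*=C_3/(y_1-y_0)$. If $t\le(n-1)/(2\eta)$, then $A_t\le M$ by (18). When $A_t>A_*$, (20) gives $V_t>\delta$. When $A_t\le A_*$, we have $W_t\le A_*+C_2$, while the third coordinate of $w_t$ equals $\rho$. So $V_t>\delta$ in this case too, provided $\rho>(A_*+C_2)\tan\theta$. ∎
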